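# VARIABLE SELECTION IN PARTLY LINEAR REGRESSION UNDER HEAVY RIGHT CENSORING: OPTIMAL SIGNAL STRENGTH WITH A HÖLDER NONPARAMETRIC COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sign recovery for the $p$ linear coefficients of a partly linear model from $n$ right censored observations. Censoring may depend on the covariates, and the order $\pi$ of the event probability may tend to zero. We assume a smooth unknown error density, subject to a left tail condition when events are rare, subgaussian nondegenerate covariates, and adequate follow-up for a fixed fraction of subjects. Let the nonparametric component be Hölder of order $\alpha\le1$ in $q$ variables, and let there be $O(1/b)$ nonzero coefficients, each of size at least $b$. We prove that the smallest $b$ permitting recovery has order
$$\Big(\frac{\log p}{\pi n}\Big)^{1/2}+\Big(\frac{\log p}{\pi n^2}\Big)^{\alpha/(2\alpha+q)}.$$
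An iterated Lasso on matched pairs attains this order. Rules that ignore the linear covariates of censored subjects, as Kaplan-Meier weighting does, are subject to a lower bound with $\pi^2$ in place of $\pi$ in the second term. For $s$ signals bounded away from zero, our procedure is selection consistent for any fixed measurable nonparametric component and fixed law of its argument when $s\log p=o(\pi n)$.

**Key words and phrases:** Iterated Lasso, matched pairs, minimax lower bound, rare events, right censored data, semiparametric regression.

## 1. Introduction

Let $T$ be a failure time and $C$ a censoring time, both on a transformed scale such as the logarithmic one. We observe $n$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$, $X\in\mathbb R^p$ and $Z\in[0,1]^q$. The model is
$$T=X^T\beta_0+\eta(Z)+\epsilon, \tag{1.1}$$
with the intercept absorbed into the unknown function $\eta$. The dimension $q$ is fixed, while $p$ may far exceed $n$. Let $S$ be the support of $\beta_0$ and $s=|S|\ge1$. The aim is to recover $\operatorname{sign}(\beta_0)$.

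In prognosis studies, $X$ typically holds genomic measurements and $Z$ a few clinical variables. Individual genomic effects are weak, $X$ may be strongly related to $Z$, and most subjects may still be event-free when the study ends. It is therefore useful to know how small an effect can be selected, and how this depends on censoring.

Ma and Du (2012) approached (1.1) with a spline sieve for $\eta$, the Kaplan-Meier weights of Stute (1993), and an iterated Lasso. Their Theorem 2 gives sign consistency when $\log p=o(n)$. It treats a finite number of nonzero coefficients, with no allowance for their shrinking. It assumes a continuously differentiable $\eta$, subgaussian errors, and a sparse Riesz condition on the weighted and projected design. It also assumes that the weighted scores are subgaussian, which implicitly restricts both the censoring and the sieve error.

Other work treats parts of the problem. In the linear accelerated failure time (AFT) model, Feng et al. (2020) recover signals of order $(\log p/n)^{1/2}$, assuming that the errors are independent of the Kaplan-Meier weights. Seon et al. (2026) prove an oracle property for a penalized rank estimator in the linear model. In the partly linear AFT model, Chen, Shen and Ying (2005) and Johnson (2009) use stratified rank criteria in fixed dimension, and Okuno et al. (2026) obtain root-$n$ inference under rate conditions on nuisance estimators. Without censoring, Xie and Huang (2009) study selection for $p=o(n^{1/2})$, while Han, Ren and Zhu (2017) and Yu, Levine and Cheng (2019) give estimation rates for $p>n$. None of these results determines the signal strength needed in (1.1) under censoring.

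Under conditions (A1)–(A3) below, with $\pi$ the order of the event probability, we prove the following.

(i) Sign consistency holds with diverging $s$, covariate-dependent censoring, limited follow-up, $\pi\to0$, and errors without moments. If the signals are bounded away from zero and $s\log p=o(\pi n)$, a fixed $\eta$ need only be measurable, for any fixed law of $Z$.

(ii) For Hölder $\eta$ of order $\alpha\le 1$, and $O(1/b)$ signals of size at least $b$, the minimax threshold for $b$ is the one displayed in the abstract. It is attained by a short sequence of convex programs. The case $\alpha=1$ covers the smoothness assumed by Ma and Du.

(iii) When $q>2\alpha$, both ingredients of the earlier criterion can lose a power of $n$. Discarding the covariates of censored subjects does so when events are rare. A sieve of dimension at most $n/2$ does so even without censoring.

Our estimator differs from that of Ma and Du, and the two sets of assumptions are not nested. In particular, we require a smooth error density.

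Several tools are borrowed. Removing $\eta$ by differencing goes back at least to Honoré and Powell (2005), and our loss is the Gehan loss (Jin et al. (2003)) restricted to pairs. The use of unusually close pairs is due to Robins et al. (2008). Without censoring and for fixed $p$, the rate $n^{-2\alpha/(2\alpha+q)}$ is a case of the rates in that paper and in Robins et al. (2009). The reweighting scheme and its counting argument come from Zhang (2013), and penalizing a quadratic approximation follows Wang and Leng (2007). Moment matching in random design lower bounds appears in Shen et al. (2020) and Aronow and Lopatto (2026).

Section 2 gives the procedure and its properties. Section 3 establishes optimality, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Penalized Estimation and Variable Selection

### 2.1. Matched pair estimation

Choose the two subjects whose values of $Z$ are closest in the maximum norm, set them aside, and repeat until there are $3m$ pairs. Ties are broken by index. Write the members of pair $i$ as $(Y_i,\delta_i,X_i,Z_i)$ and $(Y_i',\delta_i',X_i',Z_i')$, and put
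$$D_i=X_i-X_i',\qquad V_i=Y_i-Y_i',\qquad d_i=\eta(Z_i)-\eta(Z_i').$$
The loss for pair $i$ and its right derivative are
$$\rho_i(t)=\delta_i(t-V_i)_++\delta_i'(V_i-t)_+,\qquad \psi_i(t)=\delta_iI(V_i\le t)-\delta_i'I(V_i>t).$$
The loss is convex. If $d_i=0$, then $\psi_i(D_i^T\beta_0)$ has conditional mean zero whatever the two censoring distributions are. A pair with only one event still contributes, with its censored member acting as a control.

We normalize sums by $N=\pi m$. This is only a convention, since the factor can be absorbed into the penalty levels.

### 2.2. Penalized variable selection

Given $m$ and positive numbers $\lambda_0,\lambda,a,\tau$, proceed as follows.

**(S1)** From the first $m$ pairs, compute
$$\tilde\beta\in\arg\min_\beta\ N^{-1}\sum_{i\le m}\rho_i(D_i^T\beta)+\lambda_0\|\beta\|_1 .$$

**(S2)** For $m<i\le3m$, draw independent Bernoulli$(1/2)$ variables $\theta_i$. Put
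$$\hat w_i=\frac{\psi_i(D_i^T\tilde\beta+a)-\psi_i(D_i^T\tilde\beta-a)}{2a},$$
$$g=\frac1N\sum_{i>m}\theta_i\psi_i(D_i^T\tilde\beta)D_i,\qquad \hat H=\frac1N\sum_{i>m}(1-\theta_i)\hat w_iD_iD_i^T,$$
and form the convex quadratic
$$Q(\beta)=g^T(\beta-\tilde\beta)+\tfrac12(\beta-\tilde\beta)^T\hat H(\beta-\tilde\beta).$$

**(S3)** Starting from $\hat\beta^{(0)}=0$, iterate
$$\hat\beta^{(k+1)}\in\arg\min_\beta\ Q(\beta)+\lambda\sum_jI(|\hat\beta_j^{(k)}|\le\tau)\,|\beta_j|.$$

If a minimum in (S3) is not attained, return zero. The random split in (S2) lets us control each coordinate of the estimate although the loss is not smooth.

### 2.3. Asymptotic properties

Let $p\ge3$ and $\ell=\log p$. Write $\mu=X^T\beta_0+\eta(Z)$ and $\tilde C=C-\mu$, allowing $C=\infty$. Let $F$ and $f$ be the distribution function and density of $\epsilon$, let $\bar F=1-F$, and define
$$\Phi(t)=f(t)\bar F(t)+2\int_{-\infty}^tf^2,\qquad \mathcal C=\{u\in\mathbb R^p:\|u\|_1\le4\sqrt s\,\|u\|_2\}.$$
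The following conditions involve a constant $K\ge1$, a number $\pi\in(0,1]$ and a point $t_0$. Both $\pi$ and $t_0$ may vary with $n$.

**(A1)** The error $\epsilon$ is independent of $(X,Z,C)$, and $f$ is absolutely continuous. If $J(t)$ is the total variation of $f'$ on $(-\infty,t]$, then for all $t$,
$$F(t+1)+J(t+1)\le K\{F(t)+\pi\}.$$

**(A2)** Almost surely, $P(\delta=1\mid X,Z)\le K\pi$ and $P(\tilde C\ge t_0\mid Z)\ge1/K$. Also, $\Phi(t)\ge\pi/K$ for all $t\ge t_0$.

**(A3)** Almost surely, $E[\exp\{(u^TX)^2/K^2\}\mid Z]\le2$ for every $s$-sparse unit vector $u$, and
$$\operatorname{Var}(u^TX\mid Z,\tilde C\ge t_0)\ge\|u\|_2^2/K\quad\text{for every }u\in\mathcal C.$$

If events are not rare, take $\pi=1$. Then (A1) only asks that $f'$ have bounded variation, as it does for normal and Cauchy errors. Condition (A2) only asks that a fixed fraction of subjects be followed past a fixed quantile of their failure time.

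For extreme value and logistic errors, which give the Weibull and log-logistic models, (A1) holds uniformly in $\pi$ and $\Phi\ge F/3$. In these models, (A2) holds if $\mu$ is bounded, the study ends at a time $c$ with $F(c)\asymp\pi$, and a fixed fraction of subjects at each value of $Z$ do not drop out before $c$.

When $s$ is bounded, the first part of (A3) holds for bounded covariates. The second part is a population counterpart of the sparse Riesz condition. We assume no density for $Z$, and no smoothness of the law of $(X,C)$ given $Z$.

The function $\eta$ enters the bounds through
$$B=\frac1{3m}\sum_{i\le3m}\min(1,|d_i|).$$
Probabilities in Theorems 1 and 2 are conditional on all $n$ values of $Z$.

#### 2.3.1. The initial estimate

Define the norm $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt s$.

**Theorem 1.** *Assume (A1)–(A3). There is a constant $A_0\ge1$, depending only on $K$, such that if*
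$$A_0\{(\ell/N)^{1/2}+B/\sqrt s\}\le\lambda_0\le1/(A_0\sqrt s), \tag{2.1}$$
*then $\|\tilde\beta-\beta_0\|_*\le75K^4\sqrt s\,\lambda_0$ with probability at least $1-2/p$.*

#### 2.3.2. The iterated estimate

Let $\beta^o$ minimize $Q$ among vectors supported on $S$.

**Theorem 2.** *Assume (A1)–(A3) and (2.1). There is a constant $A_1$, depending only on $K$, with the following property. Suppose that*
$$A_1\{(\ell/N)^{1/2}+B+s\lambda_0^2\}\le\lambda\le1/A_1,\qquad \min_{j\in S}|\beta_{0j}|\ge12K^4\lambda, \tag{2.2}$$
*and take $a=\sqrt\lambda$ and $\tau=4K^4\lambda$. With probability at least $1-10/p$, for all $k\ge2+\log_4s$,*
$$\hat\beta^{(k)}=\beta^o,\qquad \operatorname{sign}(\hat\beta^{(k)})=\operatorname{sign}(\beta_0),\qquad \|\hat\beta^{(k)}-\beta_0\|_\infty\le\lambda/2 .$$

The theorem covers iteration to convergence as well as finitely many steps. Its first consequence extends the conclusion of Ma and Du's Theorem 2.

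**Corollary 1.** *Let $\eta$ be any Borel function, and suppose that neither $\eta$ nor the law of $Z$ varies with $n$. Assume (A1)–(A3) with fixed $K$, and suppose that $p\to\infty$, $s\log p=o(\pi n)$, and $\min_{j\in S}|\beta_{0j}|$ is bounded away from zero. Take $m=\lfloor n/100\rfloor$, $\lambda$ a small constant, $\lambda_0$ a small multiple of $s^{-1/2}$, and $a,\tau,k$ as in Theorem 2. Then $P\{\operatorname{sign}(\hat\beta^{(k)})=\operatorname{sign}(\beta_0)\}\to1$.*

## 3. Optimal Signal Strength

Fix $\alpha\in(0,1]$ and $L>0$. Let $\mathcal P(b)$ be the set of laws that satisfy (A1)–(A3) with the given $K$ and $\pi$, together with
$$|\eta(z)-\eta(z')|\le L\|z-z'\|_\infty^\alpha,\qquad \min_{j\in S}|\beta_{0j}|\ge b,\qquad s\le K/b .$$
The last restriction is automatic when $\|\beta_0\|_1\le K$. Put
$$r_n=\Big(\frac{\ell}{\pi n}\Big)^{1/2}+\Big(\frac{\ell}{\pi n^2}\Big)^{\alpha/(2\alpha+q)},\qquad r_n^*=\Big(\frac{\ell}{\pi n}\Big)^{1/2}+\Big(\frac{\ell}{\pi^2n^2}\Big)^{\alpha/(2\alpha+q)}.$$

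Call a possibly randomized rule *event-based* if it uses the data only through $(Y,\delta,Z,\delta X)$ for each subject. Kaplan-Meier weights vanish at censored observations. Hence minimizers of the criterion of Ma and Du, with any penalty and tuning computed from these quantities, are event-based.

**Theorem 3.** (a) *There is a constant $A$, depending only on $(K,L,\alpha,q)$, such that the following holds for $Ar_n\le b\le1/A$. Take*
$$m=\Big\lceil \frac{c_2\ell}{\pi b^2}\Big\rceil,\qquad\lambda_0=c_1b,\qquad\lambda=\frac b{12K^4},$$
*where $c_1,c_2$ depend only on $K$, and take $a,\tau$ as in Theorem 2. For $k\ge2+\log_4(K/b)$,*
$$\inf_{\mathcal P(b)}P\{\operatorname{sign}(\hat\beta^{(k)})=\operatorname{sign}(\beta_0)\}\ge1-12/p .$$

*In (b) and (c), suppose that $K$ exceeds a certain absolute constant, $p\to\infty$ and $\ell\le\pi n$.*

(b) *If $b/r_n\to0$, every rule $\hat\beta$ satisfies $\inf_{\mathcal P(b)}P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)\}\to0$.*

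(c) *If $b/r_n^*\to0$, the same conclusion holds for every event-based rule.*

The tuning in (a) does not involve $\alpha$, $L$, $q$, $s$ or the law of $Z$. The lower bounds already hold for a known Weibull error law, a known administrative censoring time, uniform $Z$, binary $X$ and $s=1$.

The first term of $r_n$ dominates exactly when $\pi n/\log p\le n^{2\alpha/q}$. In that range, not knowing $\eta$ costs nothing in order. The second term is not a function of the number of events $\pi n$ alone. It is governed by $\pi n^2$, the order of the number of pairs that contain an event. Event-based rules can exploit only the $\pi^2n^2$ pairs that contain two.

For example, let $\alpha=1$, $q=3$, $\pi=n^{-1/3}$ and $\log p\asymp\log n$. Up to logarithms, our procedure selects signals of size $n^{-1/3}$, while every event-based rule requires at least $n^{-4/15}$.

The sieve imposes a separate limit, present even without censoring.

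**Proposition 1.** *Let $q>2\alpha$, $\pi=1$, $b=o(n^{-\alpha/q})$, and let $K$ exceed a certain absolute constant. For uncensored data, let $(\hat\beta,\hat\eta)$ minimize the residual sum of squares plus $\sum_j\lambda_j|\beta_j|$. The weights $\lambda_j\in[0,\infty]$ may depend arbitrarily on the data. The function $\hat\eta$ ranges over a linear space of dimension at most $n/2$, chosen from the values of $Z$ and independent randomization. Then there are uncensored laws in $\mathcal P(b)$ along which $P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)\}\to0$.*

This applies to every iterate of the procedure of Ma and Du with such a sieve. For $\alpha=1$, $q=3$ and $\log p\asymp\log n$, that procedure fails below $n^{-1/3}$, whereas $r_n\asymp n^{-2/5}(\log n)^{1/5}$.

## 4. Discussion

Censored subjects say little about the response when events are rare, but they do reveal how $X$ varies with $Z$. Theorem 3 shows that this information can change the order of the selection threshold.

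The results have limits. The threshold is determined up to constants, for $\alpha\le1$ and $s\le K/b$. Theorem 2 allows larger $s$ at the price of a term of order $s\ell/N$, which we do not claim is necessary. Higher smoothness or additivity of $\eta$ is not exploited, and in those cases a sieve may do better than matching.

Condition (A2) describes censoring that is heavy because follow-up is short. It does not cover the case where nearly all subjects drop out early. Our tuning depends on the target signal size, $\pi$ and $K$. We have not studied cross validation, numerical performance, or estimation of $\eta$.

## Appendix

In A.1–A.3 we condition on all values of $Z$, so that the pairs are independent. There, $\lesssim$ hides a constant depending only on $K$, and $K_1,K_2,\ldots$ denote such constants. We write $\bar d_i=\min(1,|d_i|)$.

### A.1. Preliminaries

Split a vector $u$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_*$. By (A3) and the Cauchy-Schwarz inequality, for integers $k\ge1$,
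$$(E|u^TD_i|^k)^{1/k}\lesssim\sqrt k\,\|u\|_*,\qquad E|u^TD_i\,v^TD_i|^k\le k!\,(K_1\|u\|_*\|v\|_*)^k. \tag{A.1}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 2.10). If $\zeta_i$ are independent and $\sum_iE|\zeta_i|^k\le k!N\sigma^2\gamma^{k-2}/2$ for all $k\ge2$, then with probability at least $1-2e^{-x}$,
$$N^{-1}\Big|\sum_i(\zeta_i-E\zeta_i)\Big|\le(2\sigma^2x/N)^{1/2}+\gamma x/N. \tag{A.2}$$

Let $E_i$ denote expectation given the covariates of pair $i$. Define
$$M_i(x)=E_i\psi_i(D_i^T\beta_0+d_i+x),\qquad w_i=E_i\Phi\{\min(\tilde C_i,\tilde C_i')\}.$$

**Lemma 1.** *We have $M_i(0)=0$, $|M_i|\lesssim\pi$ and $0\le w_i\lesssim\pi$. The function $M_i$ is Lipschitz with constant $\lesssim\pi$, and*
$$|M_i(x-d_i)-w_ix|\lesssim\pi(x^2+\bar d_i)\quad\text{for all }x. \tag{A.3}$$
*Moreover, $E\{w_i(u^TD_i)^2\}\ge\pi\kappa\|u\|_2^2$ for $u\in\mathcal C$, where $\kappa=2K^{-4}$.*

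*Proof.* Drop the index $i$ and put $\Lambda(t)=K\{F(t)+\pi\}$. Since $f'$ has bounded variation and $f$ is integrable, $f'(-\infty)=0$. Thus $|f'(t)|\le J(t)$ and $f(t)\le F(t)+J(t)$. By (A1), each of $F,f,|f'|,J$ is at most $\Lambda(t)$ on $(-\infty,t+1]$, and $f\le2K$. By (A2), $E\{\Lambda(\tilde C)\mid X,Z\}\lesssim\pi$. This gives $w\lesssim\pi$. Also $|M|\le E_i(\delta+\delta')\lesssim\pi$.

Let $e=\min(\epsilon,\tilde C)$ and $e'=\min(\epsilon',\tilde C')$. Then
$$M(x)=E_i\{\delta I(e-e'\le x)-\delta'I(e-e'>x)\}.$$
Hence $M(x_2)-M(x_1)=E_i\{(\delta+\delta')I(x_1<e-e'\le x_2)\}$ for $x_1<x_2$. Integrating the term with $\delta$ over $\epsilon$, and the term with $\delta'$ over $\epsilon'$, bounds this by $(x_2-x_1)E_i\{\Lambda(\tilde C)+\Lambda(\tilde C')\}$. This proves the Lipschitz property.

Given also $\tilde C=c$ and $\tilde C'=c'$, the expectation defining $M(x)$ equals
$$\int_{-\infty}^{\min(c-x,\,c')}\{f(t+x)\bar F(t)-f(t)\bar F(t+x)\}\,dt .$$
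It vanishes at $x=0$. Let $|x|\le1/2$ and $c_*=\min(c,c')$. The integrand is $x(f'\bar F+f^2)(t)$ plus
$$\bar F(t)\{f(t+x)-f(t)-xf'(t)\}-f(t)\{\bar F(t+x)-\bar F(t)+xf(t)\}.$$
Each of these two terms has absolute integral at most $x^2\Lambda(c_*)/2$, by the bounds on $J$ and $|f'|$ respectively. Moving the upper limit of the leading term to $c_*$ costs $\lesssim x^2\Lambda(c_*)$.

Integration by parts gives $\int_{-\infty}^{c_*}(f'\bar F+f^2)=\Phi(c_*)$. Therefore $|M(x)-wx|\lesssim\pi x^2$ for $|x|\le1/2$. For larger $|x|$ this follows from the bounds on $M$ and $w$. Since $|M(x-d)-M(x)|\lesssim\pi\bar d$, we obtain (A.3).

Finally, $\Phi\{\min(\tilde C,\tilde C')\}\ge(\pi/K)I(\tilde C\ge t_0)I(\tilde C'\ge t_0)$. The two events are independent, and each has probability at least $1/K$. Given both, $X$ and $X'$ are independent, so $E(u^TD)^2\ge2\|u\|_2^2/K$ by (A3). ∎

### A.2. Proof of Theorem 1

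Put $r=\sqrt s\lambda_0$, $R=150r/\kappa=75K^4r$, and
$$G_i(u)=\rho_i\{D_i^T(\beta_0+u)\}-\rho_i(D_i^T\beta_0).$$
Let $H_0=N^{-1}\sum_{i\le m}E(w_iD_iD_i^T)$. Since $E_iG_i(u)=\int_0^{D_i^Tu}M_i(x-d_i)\,dx$, (A.1) and (A.3) give, for $\|u\|_*\le R$,
$$N^{-1}\sum_{i\le m}EG_i(u)\ge\tfrac12u^TH_0u-K_2(R^3+BR).$$

Let $\Omega=\sup_{\|u\|_*\le R}|\sum_{i\le m}\{G_i(u)-EG_i(u)\}|$ and $\chi_i=\max(\delta_i,\delta_i')$. Each $G_i(u)$ is a contraction of $\chi_iD_i^Tu$ that vanishes at zero, and $\|u\|_1\le\sqrt sR$. Apply symmetrization and the contraction principle for convex increasing functions (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). With independent random signs $\sigma_i$ and $0\le t\le1$, they give
$$E\exp\Big(\frac{t\,\Omega}{4\sqrt sR}\Big)\le E\exp\Big(t\Big\|\sum_{i\le m}\sigma_i\chi_iD_i\Big\|_\infty\Big)\le2p\exp(K_3Nt^2).$$
The last step uses
$$E\exp(t\sigma_i\chi_iD_{ij})=1+E[\chi_i\{\cosh(tD_{ij})-1\}]\le1+K_3\pi t^2.$$
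Take $t=(\ell/N)^{1/2}\le1$. By Markov's inequality, $\Omega/N\lesssim R(s\ell/N)^{1/2}$ with probability at least $1-2/p$.

On this event, consider $u$ with $\|u\|_*=R$. The objective in (S1) at $\beta_0+u$, minus its value at $\beta_0$, is at least
$$\tfrac12u^TH_0u-K_4R\{R^2+B+(s\ell/N)^{1/2}\}+\lambda_0(\|u\|_1-2\sqrt s\|u\|_2).$$
By (2.1), the subtracted term is at most $rR/5$ when $A_0$ is large.

If $u\notin\mathcal C$, then $\|u\|_1\ge4\sqrt sR/5$, and the last term is at least $\lambda_0\|u\|_1/2\ge2rR/5$. If $u\in\mathcal C$, then $\|u\|_2\ge R/5$. The first term is then at least $\kappa R^2/50=3rR$, and the last is at least $-2rR$.

The difference is thus positive on the whole sphere. By convexity, every minimizer lies inside it. ∎

### A.3. Proof of Theorem 2

Condition also on the first $m$ pairs, and suppose that $\Delta=\tilde\beta-\beta_0$ satisfies $\|\Delta\|_*\le R$. For large $A_1$, (2.1) and (2.2) imply
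$$(s\ell/N)^{1/2}\le r\le a/\sqrt{A_1},\qquad R\le a\le1,\qquad B\le a^2. \tag{A.4}$$
The implicit constants below do not depend on $A_1$. Sums run over $m<i\le3m$, and $y_i=D_i^T\Delta$.

*Step 1: the matrix $\hat H$.* Let $H=(2N)^{-1}\sum_iE(w_iD_iD_i^T)$. For a matrix $G$, write
$$\|G\|_{**}=\sup\{|u^TGv|:\|u\|_*\le1,\ \|v\|_*\le1\}.$$
By Lemma 1, $\|H\|_{**}\lesssim1$ and $u^THu\ge\kappa\|u\|_2^2$ on $\mathcal C$. We have $0\le\hat w_i\le1/a$ and
$$\bar w_i:=E_i\hat w_i=\frac{M_i(y_i-d_i+a)-M_i(y_i-d_i-a)}{2a}.$$
Hence
$$\bar w_i\lesssim\pi,\qquad|\bar w_i-w_i|\lesssim\pi(y_i^2+a^2+\bar d_i)/a. \tag{A.5}$$
By (A.1) and (A.4), $\|E\hat H-H\|_{**}\lesssim a$.

For $s$-sparse unit vectors $u,v$, the bound $E_i\hat w_i^k\le a^{1-k}\bar w_i$ shows that (A.2) applies to $u^T\hat Hv$ with $\sigma^2,\gamma\lesssim1/a$. By the block decomposition, $\|G\|_{**}$ is at most the supremum of $|u^TGv|$ over such $u,v$. That supremum is at most twice the maximum over $1/4$-nets of the sparse spheres, which contain at most $(9p)^{2s}$ pairs in all.

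Take $x=2s\log(9p)+\ell$ in (A.2), and recall that $s\ell/N\le a^2$. With probability at least $1-2/p$,
$$\|\hat H-H\|_{**}\lesssim a+\Big(\frac{s\ell}{Na}\Big)^{1/2}+\frac{s\ell}{Na}\lesssim\sqrt a. \tag{A.6}$$
Since $\|u\|_*\le5\|u\|_2$ on $\mathcal C$, for large $A_1$ this gives
$$u^T\hat Hu\ge K^{-4}\|u\|_2^2\quad\text{for }u\in\mathcal C. \tag{A.7}$$
In particular, $\hat H_{SS}$ is invertible.

*Step 2: the oracle estimate.* Put $\xi=\nabla Q(\beta_0)=g-\hat H\Delta$, and let $e_j$ be the $j$th coordinate vector. Padding with zeros outside $S$, define
$$\hat v_j=\hat H_{SS}^{-1}e_j\quad(j\in S),\qquad \hat v_j=e_j-\hat H_{SS}^{-1}\hat H_{Sj}\quad(j\notin S).$$
Then $\beta_j^o-\beta_{0j}=-\hat v_j^T\xi$ for $j\in S$, and $\nabla_jQ(\beta^o)=\hat v_j^T\xi$ for $j\notin S$.

Define $v_j$ in the same way from $H$. The difference $\hat v_j-v_j$ is supported on $S$. By (A.6) and (A.7),
$$\|v_j\|_*+\|\hat v_j\|_*\lesssim1,\qquad\|\hat v_j-v_j\|_2\lesssim\sqrt a. \tag{A.8}$$

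Write $\xi=\xi^{(1)}+\xi^{(2)}$, where
$$\xi^{(1)}=N^{-1}\sum_i\theta_i\{\psi_i(D_i^T\tilde\beta)-M_i(y_i-d_i)\}D_i,$$
$$\xi^{(2)}=N^{-1}\sum_i\{\theta_iM_i(y_i-d_i)-(1-\theta_i)\hat w_iy_i\}D_i .$$

For $\xi^{(1)}$, condition on all the $\theta_i$ and on the pairs with $\theta_i=0$. This fixes $\hat v_j$, while the remaining summands are independent and centered. Since $|\psi_i|\le\chi_i$ and $E_i\chi_i\lesssim\pi$, (A.2) applies with $\sigma^2,\gamma\lesssim1$. Outside an event of probability $2/p$,
$$\max_j|\hat v_j^T\xi^{(1)}|\lesssim(\ell/N)^{1/2}.$$

For $\xi^{(2)}$, remove this last conditioning and fix $v$ with $\|v\|_*\le1$. By (A.1) and (A.3)–(A.5),
$$|Ev^T\xi^{(2)}|\lesssim R^2+B+R(R^2+a^2+B)/a\lesssim B+aR .$$
We have $|M_i(y_i-d_i)|\lesssim\pi(|y_i|+\bar d_i)$ and $E_i\hat w_i^k\lesssim\pi a^{1-k}$. Hence, for $k\ge2$, the $k$th absolute moments of the summands of $Nv^T\xi^{(2)}$ add up to at most
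$$k!K_5^kN(R^k+B+a^{1-k}R^k)\le3\,k!K_5^kNa .$$
So (A.2) applies with $\sigma^2\lesssim a$ and $\gamma\lesssim1$. Use it with $x=2\ell$ for every $v_j$ and for every $e_j$ with $j\in S$, noting that $\ell/N\le a$. Outside an event of probability $4/p$,
$$\max_j|v_j^T\xi^{(2)}|\lesssim(a\ell/N)^{1/2}+B+aR,\qquad\|\xi_S^{(2)}\|_2\lesssim(as\ell/N)^{1/2}+B+aR .$$
In the second bound, the mean is controlled by taking the supremum over unit vectors $v$ supported on $S$.

Combining these bounds with (A.8) and (A.4),
$$\max_j|\hat v_j^T\xi|\lesssim(\ell/N)^{1/2}+B+ar\lesssim\lambda/\sqrt{A_1}.$$
For large $A_1$, we conclude that
$$\|\beta^o-\beta_0\|_\infty\le\lambda/2,\qquad\|\nabla Q(\beta^o)\|_\infty\le\lambda/2,\qquad\min_{j\in S}|\beta_j^o|\ge2\tau, \tag{A.9}$$
and that $\operatorname{sign}(\beta^o)=\operatorname{sign}(\beta_0)$. The exceptional probabilities, including that of Theorem 1, total at most $10/p$.

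*Step 3: the iteration.* Let $U_k=\{j:|\hat\beta_j^{(k)}|>\tau\}$ and $n_k=|U_k\triangle S|$, so that $n_0=s$. Suppose that $n_k\le s$. Consider any $\beta^o+u$ at which the objective in (S3) is no larger than at $\beta^o$. By (A.9) and $\nabla_SQ(\beta^o)=0$,
$$\tfrac12u^T\hat Hu+\tfrac\lambda2\|u_{(S\cup U_k)^c}\|_1\le\lambda\|u_{U_k\triangle S}\|_1\le\lambda\sqrt{n_k}\,\|u\|_2 .$$
Since $\hat H$ is positive semidefinite and $|S\cup U_k|\le2s$, it follows that $\|u\|_1\le(2+\sqrt2)\sqrt s\|u\|_2$. Thus $u\in\mathcal C$, and (A.7) gives
$$\|u\|_2\le2K^4\lambda\sqrt{n_k}=\tau\sqrt{n_k}/2 .$$
The sublevel set is therefore compact, so a minimizer exists, and every minimizer obeys this bound.

Each $j\in U_{k+1}\triangle S$ has $|\hat\beta_j^{(k+1)}-\beta_j^o|\ge\tau$. Hence $n_{k+1}\le n_k/4$. It follows that $n_k=0$ for $k>\log_4s$, and then $\hat\beta^{(k+1)}=\beta^o$. ∎

### A.4. Proofs of Corollary 1 and Theorem 3(a)

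**Lemma 2.** *Let $Z$ have any law on $[0,1]^q$, and let $1\le m\le n/100$. With probability at least $1-2e^{-m}$,*
$$\max_{i\le3m}\|Z_i-Z_i'\|_\infty\le2(768m/n^2)^{1/q}.$$

*Proof.* Partition $[0,1]^q$ into $k^q$ cubes of side $1/k$, where $k=\lfloor\{n^2/(768m)\}^{1/q}\rfloor\ge1$. Call a subject a repeat if its cube contains an earlier subject. If there are at least $6m$ repeats, then at each of the first $3m$ matching steps two remaining subjects share a cube. This implies the bound.

Call a cube heavy if its probability is at least $1/(2k^q)$. The heavy cubes have total probability at least $1/2$. By Hoeffding's inequality, at least $n/8$ of the first $\lfloor n/2\rfloor$ subjects fall in heavy cubes, except with probability $e^{-m}$.

If these subjects occupy fewer than $n/16$ cubes, there are already more than $6m$ repeats. Otherwise the occupied cubes have probability at least $n/(32k^q)$. The number of later subjects falling in them is then binomial with mean at least $n^2/(64k^q)\ge12m$. By Chernoff's bound, it is below $6m$ with probability at most $e^{-m}$. ∎

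*Proof of Corollary 1.* Fix $\varepsilon>0$. By Lusin's theorem, $\eta$ is uniformly continuous on a compact set of probability at least $1-\varepsilon$. With probability tending to one, at most $2\varepsilon n$ pairs have a member outside this set. By Lemma 2, $d_i\to0$ uniformly over the other pairs, in probability. Thus $B\to0$ in probability.

Choose a constant $\lambda\le1/A_1$ that satisfies the signal condition in (2.2). Take $\lambda_0=c/\sqrt s$ with $c\le1/A_0$ and $A_1c^2\le\lambda/2$. Since $s\ell/N\to0$, (2.1) and (2.2) hold with probability tending to one. Theorem 2 completes the proof. ∎

*Proof of Theorem 3(a).* Choose $c_1$ so small that $A_1Kc_1^2\le1/(36K^4)$. Put
$$c_3=\min\Big\{\frac{c_1}{2A_0},\ \frac1{36K^4A_1}\Big\},\qquad c_2=c_3^{-2}.$$
Then $(\ell/N)^{1/2}\le c_3b$ and $s\lambda_0^2\le Kc_1^2b$.

For large $A$, the first term of $r_n$ gives $\ell\le m\le n/100$. By Lemma 2 and the second term of $r_n$, with probability at least $1-2/p$,
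$$B\le2L\Big(\frac{1536\,c_2\ell}{\pi n^2b^2}\Big)^{\alpha/q}\le2L(1536\,c_2)^{\alpha/q}A^{-(2\alpha+q)/q}\,b\le c_3b .$$
The upper bounds on $\lambda_0$ and $\lambda$ follow from $s\le K/b$ and $b\le1/A$. Thus (2.1) and (2.2) hold, and Theorem 2 applies. ∎

### A.5. Proof of Theorem 3(b) and (c)

From here on, implicit constants may also depend on $L,\alpha,q$. Put $\omega=1$ in case (b) and $\omega=\pi$ in case (c). Let
$$b_1=\Big(\frac\ell{\pi n}\Big)^{1/2},\qquad b_2=\Big(\frac\ell{\pi\omega n^2}\Big)^{\alpha/(2\alpha+q)}.$$
Then $b=o\{\max(b_1,b_2)\}$, and in particular $b\to0$.

We construct mixtures $P_1,\ldots,P_p$ of $n$-fold products of laws in $\mathcal P(b)$, with $\beta_0=be_j$ under $P_j$. By Fano's inequality, for any reference law $P_0$, the average probability of identifying $j$ is at most
$$\{\max_j\operatorname{KL}(P_j,P_0)+\log2\}/\ell .$$
It suffices to make the divergences $o(\ell)$, even after revealing extra information to the rule.

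*Step 1: censoring.* Take $Z$ uniform, $F(t)=1-\exp(-e^t)$, and $C\equiv c=\log\pi$. In all the models below, $|\mu|\le1/2$. Given $Z$, the coordinates of $X$ are independent, take the values $\pm1$, and have means in $[-1/2,1/2]$. Here $\Phi(t)=\{1-\exp(-2e^t)\}/2$, and (A1)–(A3) hold with $t_0=c-1/2$ and an absolute constant $K$.

Index subjects by $i=1,\ldots,n$, and reveal the set $\mathcal R=\{i:\epsilon_i\le c+1\}$. It is independent of the covariates, and $P(i\in\mathcal R)\le e\pi$. Every subject outside $\mathcal R$ has $(Y,\delta)=(c,0)$.

Let $\mathcal V$ consist of all subjects in case (b), and let $\mathcal V=\mathcal R$ in case (c). The rule is given $\mathcal R$, all the $Z_i$, the responses in $\mathcal R$, and the $X_i$ for $i\in\mathcal V$. In each case this determines the data that the rule may use.

Given $i\in\mathcal R$ and $\mu$, the response has density $f(y-\mu)/F(c+1)$ on $y<c$, and an atom of mass $1-F(c-\mu)/F(c+1)$ at $c$. Denote this density by $p_\mu$. On $t\le1$ we have $f(t)\asymp e^t$, and each derivative of $f$ is $O(e^t)$. Therefore, uniformly in $\pi$ and $|\mu|\le1/2$,
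$$p_\mu\gtrsim p_0,\qquad|\partial_\mu^{\,l}p_\mu|\le c_l'\,p_0\quad(l\ge0).$$
Suppose that two probability measures $\nu,\nu'$ on $[-\mu_0,\mu_0]$, with $\mu_0\le1/2$, have the same moments up to order $k\ge0$. Taylor's formula and $\operatorname{KL}\le\chi^2$ give
$$\operatorname{KL}\Big(\int p_\mu\,d\nu,\int p_\mu\,d\nu'\Big)\le c_k''\,\mu_0^{2k+2}. \tag{A.10}$$

If $b_1\ge b_2$, take $\eta=0$, let the coordinates of $X$ be independent symmetric signs, and let $P_0$ have $\beta_0=0$. By (A.10) with $k=0$, $\operatorname{KL}(P_j,P_0)\lesssim\pi nb^2=o(\ell)$. From now on assume $b_2>b_1$.

*Step 2: a random function.* Fix a smooth $\varphi\ge0$, supported in $(-1,1)^q$, with $\sum_{t\in\mathbb Z^q}\varphi(z-t)=1$. For $h>0$ and independent $U_t$ uniform on $[-1,1]$, put
$$W(z)=\sum_{t\in\mathbb Z^q}U_t\,\varphi(z/h-t).$$
Each $W(z)$ is a convex combination of at most $2^q$ of the $U_t$. Thus $|W|\le1$ and $\operatorname{Var}W(z)\ge2^{-q}/3$. For a constant $L_q$,
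$$|W(z)-W(z')|\le L_q(\|z-z'\|_\infty/h)^\alpha.$$
Values of $W$ at points at least $2h$ apart involve disjoint sets of the $U_t$.

*Step 3: moment matching.* Fix an integer $k$ with $(2k+2)\alpha\ge2\alpha+q$. We claim that there are a constant $\vartheta\in(0,1]$, independent of $z$ and $h$, and functions $g_z:[-1,1]\to[-1/2,1/2]$ with the following property. If a sign $\Xi$ has conditional mean $g_z(W)$ given $W=W(z)$, then
$$E\{\Xi(W+\vartheta\Xi)^l\}=0,\qquad l=0,\ldots,k. \tag{A.11}$$
These equations are equivalent to
$$E[g_z(W)\{(W+\vartheta)^l+(W-\vartheta)^l\}]=-E\{(W+\vartheta)^l-(W-\vartheta)^l\}.$$

Seek $g_z$ as a polynomial of degree at most $k$. At $\vartheta=0$, the matrix of this linear system is twice the moment matrix $(EW^{l+l'})_{0\le l,l'\le k}$. That matrix is positive definite because $W$ has a density. It depends continuously on the weights of the convex combination, which range over a compact simplex.

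The system therefore has a uniformly bounded inverse for small $\vartheta$, and its right side is $O(\vartheta)$. The solution is continuous in $z$ and satisfies $|g_z|\le1/2$ once $\vartheta$ is small enough. This proves the claim. By (A.11), $\Xi$ is symmetric, and the first $k$ moments of $W+\vartheta\Xi$ are the same given $\Xi=1$ as given $\Xi=-1$.

*Step 4: the mixtures.* Draw independent copies $W_1,\ldots,W_p$ of $W$. Given these functions and $Z=z$, let the coordinates of $X$ be independent signs, the $l$th having mean $g_z\{W_l(z)\}$. Under $P_j$, take
$$\beta_0=be_j,\qquad\eta=(b/\vartheta)W_j,\qquad h=\{L_qb/(\vartheta L)\}^{1/\alpha}.$$
Then $\eta$ satisfies the Hölder condition, and $|\mu|\le\mu_0:=2b/\vartheta\le1/2$ for large $n$. Every realization thus lies in $\mathcal P(b)$. The joint law of $\mathcal R$ and the observed covariates does not depend on $j$.

Call $i\in\mathcal R$ isolated if no other subject in $\mathcal V$ has its value of $Z$ within distance $2h$ of $Z_i$. Given $\mathcal R$ and all the $Z_i$, the data of an isolated subject are independent of all other observed data. Given the covariates, its response density is a mixture $p^{\pm}_{Z_i}$ of the $p_\mu$. This mixture is determined by $Z_i$ and the sign $X_{ij}=\pm1$, and its form does not depend on $j$. By Step 3 and (A.10),
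$$\operatorname{KL}(p_z^-,p_z^+)\lesssim\mu_0^{2k+2}.$$

Let $P_0$ have the same law for $\mathcal R$ and the observed covariates. Given these, let the responses in $\mathcal R$ be independent, with density $p^+_{Z_i}$ for isolated subjects and $p_0$ for the others.

Under $P_j$, the conditional law of the nonisolated responses is a mixture of products of the $p_\mu$. By convexity and (A.10) with $k=0$, they contribute $O(\mu_0^2)$ each to the divergence. Their expected number is $O(\pi\omega n^2h^q)$. Hence
$$\operatorname{KL}(P_j,P_0)\lesssim\pi n\,b^{2k+2}+\pi\omega n^2\,b^{2+q/\alpha}.$$
Since $\ell\le\pi n$, we have $b\le b_2\le(\pi n)^{-\alpha/(2\alpha+q)}$ for large $n$. The first term is then at most one, by the choice of $k$. The second equals $\ell(b/b_2)^{2+q/\alpha}=o(\ell)$. ∎

### A.6. Proof of Proposition 1

Take $Z$ uniform, $\epsilon$ standard normal, $C=\infty$, $\beta_0=be_1$, and $W$ as in A.5. Given $W$ and $Z$, let the coordinates of $X$ be independent signs, the first with mean $W(Z)/2$ and the others symmetric. Put $\eta=-\gamma W$ with $\gamma=Lh^\alpha/L_q$. Every realization lies in $\mathcal P(b)$. Since $q>2\alpha$, we can choose $h=o(n^{-1/q})$ such that $\gamma/(b+n^{-1/2})\to\infty$.

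Let $\mathbf x,\mathbf y,\mathbf w$ be the $n$-vectors of the first covariate, the response and $W(Z)$. Let $\Pi$ project onto the orthogonal complement of the sieve in $\mathbb R^n$, so that $\operatorname{tr}\Pi\ge n/2$. If the signs are correct, the stationarity condition for the first coordinate implies $\mathbf x^T\Pi\mathbf y\ge0$. On the other hand, computing conditional variances gives
$$\mathbf x^T\Pi\mathbf y\le bn-\tfrac\gamma2\|\Pi\mathbf w\|_2^2+O_P(\sqrt n).$$

The number $n'$ of subjects with a neighbor within distance $2h$ is $o_P(n)$. Condition on the values of $Z$, on $\Pi$, and on the entries of $\mathbf w$ for these $n'$ subjects. The other entries are independent and centered. The conditional mean of $\|\Pi\mathbf w\|_2^2$ is therefore at least $2^{-q}(n/2-n')/3$.

Changing entry $i$ changes $\|\Pi\mathbf w\|_2^2$ by at most $4|(\Pi\mathbf w)_i|+4$. By the Efron-Stein inequality, its conditional variance is at most $32n$. Thus $\|\Pi\mathbf w\|_2^2\ge2^{-q}n/12$ with probability tending to one, and so $P(\mathbf x^T\Pi\mathbf y\ge0)\to0$.

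This probability is an average over $W$. For each $n$, some realization of $W$ gives a probability no larger than the average. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, K., Shen, J. and Ying, Z. (2005). Rank estimation in partial linear model with censored data. *Statist. Sinica* **15**, 767-779.

Feng, X., Huang, J., Jiao, Y. and Zhang, S. (2020). $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318.

Han, F., Ren, Z. and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*, 520-553. Cambridge University Press.

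Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. *Biometrika* **90**, 341-353.

Johnson, B. A. (2009). Rank-based estimation in the $\ell_1$-regularized partly linear model for censored outcomes with application to integrated analyses of clinical predictors and gene expression data. *Biostatistics* **10**, 659-666.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Ma, S. and Du, P. (2012). Variable selection in partly linear regression model with diverging dimensions for right censored data. *Statist. Sinica* **22**, 1003-1020.

Okuno, T., Zheng, S., Chau, B., Li, G., Zhou, J. J. and Zhou, H. (2026). Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

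Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Seon, S., Bandyopadhyay, D., Park, S., Kim, D. and Choi, T. (2026). Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* **45**, 89-103.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* **102**, 1039-1048.

Xie, H. and Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *Ann. Statist.* **37**, 673-696.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289-1325.

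Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277-2293.
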